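\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\tA}{\widetilde A}
\newcommand{\tT}{\widetilde \Theta}

\begin{document}
\title{A short proof of the identifiability conditions\\
in confirmatory factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Building on work of Chen, Li and Zhang, Leeb determined which latent factors and which factor loadings of a confirmatory factor model are identifiable. We derive both characterizations from one short argument, in which they correspond to a row and a column of the same matrix.
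\end{abstract}

\section{Introduction}

We study the uniqueness of a factorization $M = \Theta A^T$ in which certain entries of $A$ are required to vanish. The $K$ columns of $\Theta$ are the ``latent factors'', the $K$ columns of $A$ are the ``factor loadings'', and the required zeros are those of a binary ``design matrix'' $Q$. Since a scalar can be moved from a factor to its loading, the most that $M$ can determine about a column is the line it spans. When it does so, the column is called \emph{identifiable}. For the classical theory of such zero constraints, see \cite{anderson1956, peeters2012}.

Chen, Li and Zhang \cite{chen2020} found the condition on $Q$ under which a given factor is identifiable in an asymptotic sense. Leeb \cite{leeb2019} proved a non-asymptotic version, together with a companion theorem for the loadings. More recently, Cui and Xu \cite{cui2026} characterized the simultaneous identifiability of all parameters when some factors are also constrained to be orthogonal.

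This note gives a simpler proof of the two theorems of \cite{leeb2019}. The original proofs rest on four lemmas and two separate uniqueness arguments; the one for the factors intersects the column spaces of a family of submatrices of $M$. We use one lemma, which merely rewrites the hypotheses, and one uniqueness argument. A single $K \times K$ matrix expresses the new loadings in terms of the old, and the old factors in terms of the new. Its columns give one theorem, and its rows give the other.

Section \ref{sec-model} recalls the model. Section \ref{sec-main} contains the two theorems and their proof, which relies only on basic linear algebra. Section \ref{sec-discussion} compares the proof with earlier ones and gives the sources of its ingredients.

\section{Definitions and model description}
\label{sec-model}

The model and terminology are those of \cite{leeb2019}. The real matrices $\Theta$ and $A$ have sizes $N \times K$ and $J \times K$, and $Q \in \{0,1\}^{J \times K}$ is fixed. The number $K$ is finite, while $N$ and $J$ may be finite or countably infinite. We write $X_k$ for column $k$ of a matrix $X$, and $X_{[I,S]}$ for its submatrix on rows $I$ and columns $S$, with a colon standing for all indices. The restriction of a vector $x$ to a set $I$ is written $x(I)$.

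\begin{definition}
For $S \subset \{1,\dots,K\}$, let $\RR(S)$ consist of those $j$ for which row $j$ of $Q$ has support exactly $S$. We call $S$ a \emph{pattern} if $\RR(S) \ne \emptyset$.
\end{definition}

A factorization is \emph{admissible} if it has the four properties below. Throughout, $M = \Theta A^T$ is a given admissible factorization.

\vspace{1em}
\noindent
\textbf{Model Assumptions}
\begin{enumerate}
\item \label{as-theta}
$\Theta$ has full column rank.

\item \label{as-block}
$A_{[\RR(S),S]}$ has full column rank for every pattern $S$.

\item \label{as-zero}
$\supp(A_k) \subset \supp(Q_k)$ for every $k$.

\item \label{as-bound}
$\sup_{i,k} |\Theta_k(i)| < C$ and $\sup_{j,k} |A_k(j)| < C$, for a constant $C > 0$.
\end{enumerate}

It makes no difference below whether $C$ is fixed in advance or may depend on the factorization.

\begin{definition}
We call $\Theta_k$ \emph{identifiable} if the pair $\Theta_k, \tT_k$ is linearly dependent for every admissible factorization $M = \tT \tA^T$. Identifiability of $A_k$ is defined in the same way, using the pair $A_k, \tA_k$.
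\end{definition}

\begin{definition}
\label{def-mask}
The index $k$ \emph{masks} the index $\ell$ if $\supp(Q_k) \subset \supp(Q_\ell)$; that is, if every pattern containing $k$ also contains $\ell$. In particular, each index masks itself.
\end{definition}

\section{Main results}
\label{sec-main}

The following are Theorems 3.1 and 3.2 of \cite{leeb2019}. As in \cite{chen2020, leeb2019}, the intersection of an empty family is taken to be empty.

\begin{thm}
\label{thm-theta}
Assume $K \ge 2$ or $Q \ne 0$. For any index $k$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Theta_k$ is identifiable;
\item[(b)] $k$ masks only itself;
\item[(c)] the intersection of the patterns containing $k$ is $\{k\}$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm-a}
Assume $Q$ has no zero column. A loading $A_\ell$ is identifiable exactly when $\ell$ is masked only by itself.
\end{thm}

\begin{rmk}
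Theorem \ref{thm-theta} omits only the case $K = 1$, $Q = 0$. This exception is not stated in \cite{leeb2019}, but it is needed. In that case (b) holds vacuously, while (c) fails, and so does (a) for $N \ge 2$, because $M = 0$ places no constraint on $\Theta_1$.
\end{rmk}

\subsection{Technical lemma}

\begin{lem}
\label{lem-key}
A $J \times K$ matrix $A$ satisfies assumptions \ref{as-block} and \ref{as-zero} if and only if, for every pattern $S$ and every $c \in \R^K$,
\begin{align}
\label{eq-key}
(Ac)(\RR(S)) = \0 \quad \Longleftrightarrow \quad c(S) = \0.
\end{align}
\end{lem}

\begin{proof}
By linearity, ``$\Leftarrow$'' says that $A_k$ vanishes on $\RR(S)$ whenever $k \notin S$, which is assumption \ref{as-zero}. Given this, $(Ac)(\RR(S)) = A_{[\RR(S),S]} \, c(S)$, so ``$\Rightarrow$'' is assumption \ref{as-block}.
\end{proof}

\subsection{Proof of Theorems \ref{thm-theta} and \ref{thm-a}}

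If $k$ lies in some pattern, the intersection in (c) is the set of indices masked by $k$, by Definition \ref{def-mask}. Otherwise $Q_k = 0$, hence $K \ge 2$, and (b) and (c) both fail. So (b) and (c) are equivalent, and they imply that $k$ lies in some pattern.

\paragraph{Necessity.}
Let $k$ mask $\ell \ne k$. Keeping all other columns, put
\begin{align}
\label{eq-shear}
\tT_k = \Theta_k - \epsilon \Theta_\ell, \qquad
\tA_\ell = A_\ell + \epsilon A_k.
\end{align}
This preserves the product $M$ and assumption \ref{as-theta}, and for small $\epsilon > 0$ it preserves assumption \ref{as-bound}. We have $\tA c = A c'$, where $c'$ is obtained from $c$ by adding $\epsilon c(\ell)$ to entry $k$. A pattern $S$ that contains $k$ also contains $\ell$, so $c'(S) = \0$ if and only if $c(S) = \0$. Thus $\tA$ inherits \eqref{eq-key} from $A$, and the new factorization is admissible.

Since $\Theta$ has full column rank, $\Theta_k$ and $\tT_k$ are independent, so $\Theta_k$ is not identifiable. If $Q$ has no zero column, then the patterns cover $\{1,\dots,K\}$, so $A$ has full column rank by \eqref{eq-key}, and likewise $A_\ell$ is not identifiable.

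\paragraph{Sufficiency.}
Let $M = \tT \tA^T$ be any admissible factorization. The rows of $\tT$ span $\R^K$, so some $K \times K$ submatrix $\tT_{[I,:]}$ is invertible. Solving $\tA (\tT_{[I,:]})^T = A (\Theta_{[I,:]})^T$ for $\tA$ gives a $K \times K$ matrix $B$ with
\begin{align}
\label{eq-B}
\tA = AB, \qquad \text{and therefore} \qquad
A \, (\Theta^T - B \tT^T) = M^T - M^T = 0.
\end{align}
We apply \eqref{eq-key} to each of these equations. If $k$ does not mask $\ell$, some pattern $S$ contains $k$ but not $\ell$; then $A B_\ell = \tA_\ell$ vanishes on $\RR(S)$, so $B_{k\ell} = 0$. Next, every column of $\Theta^T - B \tT^T$ is annihilated by $A$, so it vanishes on every pattern. Hence, for every $\ell$ in the first formula and every $k$ lying in a pattern in the second,
\begin{align}
\label{eq-sums}
\tA_\ell = \sum_{k \,:\, k \text{ masks } \ell} B_{k\ell} \, A_k,
\qquad\qquad
\Theta_k = \sum_{\ell \,:\, k \text{ masks } \ell} B_{k\ell} \, \tT_\ell.
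\end{align}
If $\ell$ is masked only by itself, the first formula reads $\tA_\ell = B_{\ell\ell} A_\ell$. If $k$ masks only itself, the second reads $\Theta_k = B_{kk} \tT_k$. This proves both theorems. \qed

\section{Discussion}
\label{sec-discussion}

We close by relating the argument to earlier work, and by recording which hypotheses it uses.

\subsection{Earlier proofs}

Two steps above are borrowed. The perturbation \eqref{eq-shear} is taken from \cite{leeb2019}. The idea of writing $\tA = AB$ and using the prescribed zeros to force zeros in $B$ is classical; see \cite{anderson1956} and the proof of Proposition 1 in \cite{peeters2012}. Leeb's proof for the loadings applies it to one column. Moreover, matrices with $B_{k\ell} = 0$ unless $k$ masks $\ell$ are the $Q^T$-consistent matrices of Lachapelle and Lacoste-Julien \cite{lachapelle2022}, who use them to describe partial identifiability in a nonlinear latent variable model.

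The main saving is in Theorem \ref{thm-theta}. Its proof in \cite{leeb2019}, described there as a tightening of the proof of Proposition 8 in \cite{chen2020}, determines the column space of each block $M_{[:,\RR(S)]}$ by counting dimensions, and then computes the intersection of these spaces. Here that argument is replaced by the second equation in \eqref{eq-B}, which lets the zeros found for the loadings serve for the factors as well. In addition, Lemma \ref{lem-key} is an equivalence, so it both verifies the perturbed factorization and constrains an arbitrary one.

The opposite directions of the two formulas in \eqref{eq-sums} matter. The usual change of basis, $\tA = AB$ and $\tT = \Theta B^{-T}$, would require the zeros of $B^{-1}$ as well as those of $B$. It would also miss part of Theorem \ref{thm-theta}: when $Q$ has a zero column, $M$ has rank less than $K$, and $\Theta$ and $\tT$ may have different column spaces. Our proof never inverts $B$ and never uses the rank of $M$, so it covers these designs with no extra step.

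\subsection{Assumptions \ref{as-block} and \ref{as-bound}}

The proof of sufficiency uses only assumptions \ref{as-theta} and \ref{as-zero} for $\tT$ and $\tA$. An identifiable column therefore remains so when the competing factorizations may be unbounded or have rank-deficient blocks.

Even for $A$, assumption \ref{as-block} is used one pattern at a time. To conclude that $\Theta_k = B_{kk} \tT_k$, it suffices to have it on any family of patterns whose intersection is $\{k\}$. In \cite{chen2020}, a rank condition is imposed only on the patterns $S$ for which $\RR(S)$ has positive density, and the criterion is (c) restricted to those patterns. So the same proof shows that, under that criterion, any two factorizations of $M$ in their model have exactly proportional $k$th factors.

\end{document}
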